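\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\Ex{{\cal E}}
\def\e{\varepsilon}
\def\w{\widehat}
\def\ww{\widetilde}

\title{Replication of wealth distributions by mutual funds\\ for continuous time markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with portfolio selection in an incomplete diffusion market with $n$ stocks. The market price of risk is a functional of a factor process that solves an It\^o equation with pathwise uniqueness and is exposed to at most $m<n$ directions of the stock noise. We show that $m+1$ mutual funds reproduce exactly the joint law of the wealth path and the factor path of every strategy, provided that randomized strategies (the weak formulation) are allowed. Without randomization, the funds track a copy of any wealth process within $\e$, uniformly in time and almost surely, and match it at finitely many given dates with probability at least $1-\e$. For a bounded market price of risk, this extends the relaxed Mutual Fund Theorem to Borel utilities under a growth condition. In general, the number $m+1$ cannot be lowered, even for power and logarithmic utilities.
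\end{abstract}

\section{Introduction}

We consider an investor who trades a bank account and $n$ stocks in continuous time. The coefficients of the price equations are random, and they are driven by factors that can be hedged only in part. A mutual fund theorem says that a few portfolios, chosen without knowledge of the investor's preferences, can replace all the stocks.

Most known results concern a single risky fund. For non-random coefficients, Khanna and Kulldorff (1999) covered general increasing preferences by replacing a portfolio with a fund position of the same volatility and a larger drift; see also Framstad (2013). Dokuchaev (2014) proved near optimality of one fund for coefficients that are independent of the stock noise. Dokuchaev and Haussmann (2001) and Armstrong (2018) treated markets where the size of the market price of risk is non-random, in the integral and in the pointwise sense respectively. Martingale methods give separation for concave utilities under replicability assumptions (Chamberlain (1988), Schachermayer {\em et al} (2009)).

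If $m$ factors are correlated with the stocks, the Bellman equation suggests $m+1$ funds: the log-optimal portfolio and one hedging portfolio per factor (Merton (1973), Ingersoll (1987)). This argument needs a regular value function. The work closest to ours is Dokuchaev (2011), where this regularity is not assumed. Its main theorem states that restriction to these funds does not change the supremum of expected utility of terminal wealth. The utility there is continuous and has power growth, and the factors form a non-degenerate Markov diffusion with Lipschitz coefficients.

We show that $m+1$ funds preserve much more than optimal values. We assume that the market price of risk is a functional of factors that solve an It\^o equation with pathwise uniqueness and are exposed to at most $m$ directions of the stock noise. The equation may be degenerate and path dependent. The results are as follows.
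\begin{itemize}
\item For {\em every} strategy, efficient or not, a randomized fund strategy has exactly the same joint law of the wealth path and the factor path (Theorem \ref{T1}). Preferences play no role in this statement.
\item Without randomization, a fund strategy stays within $\e$ of a copy of the given wealth process (or log-wealth process) almost surely. It coincides with the copy at finitely many given dates with probability at least $1-\e$ (Theorem \ref{T2}).
\item The number $m+1$ is sharp. In some markets from Dokuchaev (2011), any $m$ funds cause a fixed positive loss to a power or logarithmic investor (Theorem \ref{T3}).
\end{itemize}
The consequences for optimization, including discontinuous utilities and exactly optimal strategies, are given in Theorem \ref{T4}. We do not know whether randomization can be removed from Theorem \ref{T1}.

Our funds are those of Dokuchaev (2011), except that the log-optimal fund is replaced at times when it is a combination of the others. Some change of this kind is unavoidable; see Section 4.

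The proofs do not use dynamic programming. We reflect the Wiener process in a way that leaves the factor path unchanged and turns the portfolio into a fund position of the same volatility. This develops the comparison of Khanna and Kulldorff (1999); rotations of the noise are also used by Armstrong (2018). The reflection changes the drift of the wealth, and it may destroy information. To restore the drift, we extend the median rule of Prokaj, R\'asonyi and Schachermayer (2011), who hid the constant drift of a Wiener process, to a random drift and a moving quantile. (For a constant drift, a solution without randomization is due to Prokaj and Schachermayer (2010).) To keep the information, we use reflections with piecewise constant parameters, in the spirit of \'Emery (2005). We combine them with the classical chattering approximation and with stopping rules that control its errors.

\section{Model setting}

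Let $T>0$, and let $W=(w,\w w)$ be a standard Wiener process in $\R^n\times\R^N$, $N\ge0$, on a complete probability space $(\Omega,\F,\P)$. Let $\F_t$ be its augmented filtration. ``Adapted'' means progressively measurable, and ``a.e.'' refers to $dt\times d\P$. A {\em functional} of a path is a predictable function of the time and the path. The stochastic exponential is denoted by $\Ex$.

The stock prices, discounted by the bank account, satisfy
\[
d\ww S_i(t)=\ww S_i(t)\Bigl(\ww a_i(t)dt+\sum_{j=1}^n\sigma_{ij}(t)dw_j(t)\Bigr),\qquad i=1,\dots,n.
\]
Here $\ww a$ and $\sigma$ are adapted and $\sigma(t)$ is invertible. The market price of risk is $\theta=\sigma^{-1}\ww a$, and $\int_0^T(|\theta|^2+|\sigma|^2)dt<\infty$ a.s.

The factor process $Y$ is a continuous $\F_t$-adapted process in $\R^d$ such that
\begin{equation}\label{Y}
dY(t)=f(t,Y)dt+\beta(t,Y)dw(t)+\w\beta(t,Y)d\w w(t),\qquad Y(0)=y_0,
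\end{equation}
where $f,\beta,\w\beta$ are functionals and $y_0$ is non-random. The following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] Pathwise uniqueness holds for (\ref{Y}).
\item[(A2)] The process $\theta$ is a functional of $Y$.
\item[(A3)] The row space of $\beta$ is the span of $m$ vectors $b_1,\dots,b_m\in\R^n$ that are functionals of $Y$, where $0\le m<n$.
\end{itemize}
The vectors $b_k$ may be linearly dependent, and $\sigma$ need not be a functional of $Y$.

In Dokuchaev (2011), $Y=(\eta,\zeta)$, and only the $m$-dimensional part $\eta$ is driven by $w$, with a coefficient $\beta^\eta\in\R^{m\times n}$. If $m<n$, that model satisfies (A1)--(A3), and the $b_k$ are the rows of $\beta^\eta$. (They are called columns in the statement there, but its proof uses rows.) If $m\ge n$, that paper gives no reduction of dimension.

We use (A1) through the Yamada--Watanabe theorem (Revuz and Yor (1999), Chapter IX, \S1). It gives a Borel map $\Psi$ such that every solution of (\ref{Y}), on any filtered space and with any driving Wiener process $W'$, equals $\Psi(W')$ a.s. and is adapted to the augmented filtration of $W'$.

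\subsubsection*{Wealth and strategies}

Let $\pi(t)\in\R^n$ be the discounted amounts held in the stocks. The discounted wealth of a self-financing strategy satisfies
\[
d\ww X=\pi^\top(\ww a\,dt+\sigma\,dw),\qquad \ww X(0)=X_0>0.
\]
We treat two ranges $D$ of the wealth together:
\[
\begin{array}{llll}
D=\R: & x=\ww X, & p=\sigma^\top\pi, & \kappa=0;\\
D=(0,\infty): & x=\ln\ww X,\quad & p=\sigma^\top\pi/\ww X,\quad & \kappa=1.
\end{array}
\]
We call $p$ the {\em exposure}. It determines $\pi$, and in both cases
\begin{equation}\label{x}
dx=p^\top(\theta\,dt+dw)-\tfrac{\kappa}{2}|p|^2dt.
\end{equation}
Let $\bar\Sigma$ be the class of strategies such that $p$ is $\F_t$-adapted and $\int_0^T|p|^2dt<\infty$ a.s. We call them {\em ordinary}. Let $\Sigma\subset\bar\Sigma$ be the class with bounded $p$. For bounded $\sigma$ and $\sigma^{-1}$, this is the admissible class of Dokuchaev (2011).

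\begin{definition}
A randomized strategy consists of a filtered probability space with the usual conditions, a process $W'$ in $\R^{n+N}$ that is a Wiener process with respect to this filtration, and an adapted exposure $p'$ with $\int_0^T|p'|^2dt<\infty$ a.s. The factors, the market coefficients and the funds on this space are the same functionals of $W'$ as they are of $W$. The wealth is given by (\ref{x}).
\end{definition}
This is the usual weak formulation of a control problem. The filtration may be larger than that of $W'$, but it carries no information on future increments of $W'$. Ordinary strategies are a special case.

\section{The main results}

Let $\Pi(t)$ be the orthogonal projection of $\R^n$ onto the row space of $\beta(t,Y)$. Set
\[
\lambda=|(I-\Pi)\theta|,\qquad e=\lambda^{-1}(I-\Pi)\theta\quad\hbox{if }\lambda>0.
\]
If $\lambda=0$, let $e$ be the first non-zero column of $I-\Pi$, normalized to unit length; it exists since $m<n$. Then $\Pi,\lambda,e$ are functionals of $Y$, and
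\begin{equation}\label{e}
|e|=1,\qquad \beta e=0,\qquad \theta=\Pi\theta+\lambda e.
\end{equation}
Define the funds by
\[
\M_k=(\sigma^\top)^{-1}b_k\quad(k\le m),\qquad
\M_{m+1}=\begin{cases}(\sigma\sigma^\top)^{-1}\ww a,&\lambda>0,\\ (\sigma^\top)^{-1}e,&\lambda=0.\end{cases}
\]

\begin{definition}
A strategy is a fund strategy if $\pi=\sum_{k=1}^{m+1}\nu_k\M_k$ a.e.\ for some adapted scalar processes $\nu_k$. The class of fund strategies from $\Sigma$ is denoted by $\Sigma_\M$.
\end{definition}
Equivalently, $p$ belongs a.e.\ to $L={\rm span}(b_1,\dots,b_m,e)$. Adapted coefficients $\nu_k$ are then obtained by pseudo-inversion.

\begin{theorem}\label{T1}
For every ordinary or randomized strategy, there is a randomized fund strategy with the same law of $(\ww X,Y)$ on $C([0,T];\R^{1+d})$.
\end{theorem}

Since $\int_0^t|p|^2dr$ is the quadratic variation of $x$, any bound on $|p|$ is preserved as well.

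In the next theorem, $W^\circ$ is a second Wiener process on $\Omega$. For a random variable or process $\xi=\varphi(W)$, we write $\xi^\circ=\varphi(W^\circ)$.

\begin{theorem}\label{T2}
Let $\pi\in\bar\Sigma$, with the processes $x$ and $p$. Let $\e>0$ and $0=t_0<t_1<\dots<t_l=T$. There are a Wiener process $W^\circ$ that generates $\F_t$ and an ordinary fund strategy $\pi_\e$, with the processes $x_\e$ and $p_\e$, such that:
\begin{itemize}
\item[(i)] $Y^\circ=Y$, so that $(x^\circ,Y)$ has the same law as $(x,Y)$;
\item[(ii)] $\sup_{t\le T}|x_\e(t)-x^\circ(t)|\le\e$ a.s.;
\item[(iii)] $\P\bigl(x_\e(t_i)=x^\circ(t_i),\ i=1,\dots,l\bigr)\ge1-\e$;
\item[(iv)] $|p^\circ|\le|p_\e|\le|p^\circ|+\e$ a.e.
\end{itemize}
If (iii) is not required, one can take $|p_\e|=|p^\circ|$ a.e.
\end{theorem}

\begin{theorem}\label{T3}
\begin{itemize}
\item[(i)] Suppose that $\F_t$-adapted processes $\N_1,\dots,\N_k$ can serve as the funds in Theorem \ref{T1}. Then their span contains $\M_1,\dots,\M_m$ and $(\sigma\sigma^\top)^{-1}\ww a$ a.e. In particular, $k\ge m+1$ if these vectors are linearly independent on a set of positive measure.
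\item[(ii)] Let $1\le m<n$ and $D=(0,\infty)$. There are a market satisfying the assumptions of Dokuchaev (2011) with these $m$ and $n$, utilities $U_0=\ln$ and $U_j(X)=X^{\delta_j}/\delta_j$ with $\delta_j\in(0,1)$, $j=1,\dots,m$, and a number $\e_0>0$ with the following property. For any $\F_t$-adapted $\N_1,\dots,\N_m$, there is $j\in\{0,\dots,m\}$ such that
\[
\sup_{\pi\in\Sigma:\ \pi\in{\rm span}(\N_1,\dots,\N_m)}\E U_j(\ww X(T))\le\sup_{\pi\in\Sigma}\E U_j(\ww X(T))-\e_0.
\]
\end{itemize}
\end{theorem}

\section{The implications of the main results}

Consider any problem whose criterion and constraints depend only on the law of $(\ww X,Y)$. By Theorem \ref{T1}, its value over randomized strategies does not change if only the funds are traded. If an optimal randomized strategy exists, then so does an optimal randomized fund strategy. No monotonicity, concavity or continuity is needed.

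For ordinary strategies, fix dates $0<t_1<\dots<t_l=T$ and a Borel function $U:\R^l\times C([0,T];\R^d)\to\R$. Set
\[
V(\pi)=\E\,U(x(t_1),\dots,x(t_l),Y),
\]
with $V(\pi)=-\infty$ if the negative part $U^-$ is not integrable.

\begin{theorem}\label{T4}
\begin{itemize}
\item[(i)] If $\theta$ is bounded and $|U(z,y)|\le C\exp(C|z|)$ for some $C>0$, then
\[
\sup_{\pi\in\Sigma}V(\pi)=\sup_{\pi\in\Sigma_\M}V(\pi).
\]
\item[(ii)] Let $U(z,y)$ be non-decreasing in each $z_i$ and strictly increasing in $z_l$. Let $\pi$ maximize $V$ over $\Sigma$ or over $\bar\Sigma$. Assume that $V(\pi)$ is finite and that $\E\,U^-(x(t_1)-\delta,\dots,x(t_l)-\delta,Y)<\infty$ for some $\delta>0$. Then, a.e.\ on $\{\lambda>0\}$, the vector $\pi$ is a combination of the funds with $\nu_{m+1}\ge0$.
\end{itemize}
\end{theorem}

Thus, if $\lambda>0$ a.e., every optimal strategy covered by (ii) is itself a fund strategy.

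Dokuchaev (2011) keeps the fund $(\sigma\sigma^\top)^{-1}\ww a$ also where $\lambda=0$. The exposures are then confined to $L_0={\rm span}(b_1,\dots,b_m,\theta)$, which equals $L$ where $\lambda>0$. With $L_0$, the equality of suprema can fail. If $m=0$, $\theta\equiv0$ and the utility is $X^2$, then $L_0=\{0\}$, whereas any non-zero bounded exposure does better than zero. (This example is noted in the preprint of Dokuchaev (2014).) For completeness, we show that vanishing of $L_0$ is the only obstacle for the criteria of Dokuchaev (2011).

\begin{proposition}\label{P1}
Let $\theta$ be bounded and $L_0\ne\{0\}$ a.e. Let $U:D\to\R$ be continuous, with $|U(X)|\le C(1+|X|)^C$ if $D=\R$ and $|U(X)|\le C(X^C+X^{-C})$ if $D=(0,\infty)$. Then the supremum of $\E U(\ww X(T))$ over $\Sigma$ is not changed by the restriction $p\in L_0$.
\end{proposition}

\subsubsection*{Some examples}

\begin{example}{\rm
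For bounded $\theta$, Theorem \ref{T4}(i) covers the probability of reaching a goal at time $T$, and the exponential utility on $D=\R$. Both are excluded in Dokuchaev (2011). The goal may depend on the factor path.
}\end{example}

\begin{example}{\rm
Suppose that a strategy obeys, almost surely, a drawdown limit or a floor that depends on the factors. The fund strategy from Theorem \ref{T1} obeys the same constraint. The ordinary fund strategy from Theorem \ref{T2} dominates $x^\circ$ at all times if $x(0)$ is raised by $\e$, so it then respects the floor with probability one.
}\end{example}

\begin{example}{\rm
Let $\theta$ depend on the path of one scalar factor correlated with the stocks, for instance a square root diffusion. Let $\sigma$ depend on all stock prices. Then Theorems \ref{T1} and \ref{T2} hold with two funds. In Dokuchaev (2011), all these prices would have to be counted as factors.
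}\end{example}

\section{Proofs}

\subsection{Reformulation in terms of plans}

A {\em plan} is an adapted triple $\alpha=(\rho,u,c)$ such that
\[
\rho\ge0,\quad \int_0^T\rho^2dt<\infty,\qquad u\in\R^n,\quad |u|=1,\quad\beta u=0,\qquad c\in[-1,1].
\]
Its gain is
\[
G^\alpha(t)=\int_0^t\rho\,(u^\top dw+c\lambda\,dr)-\frac\kappa2\int_0^t\rho^2dr.
\]
Given a strategy with exposure $p$, set $\gamma=\Pi p$. For any plan $\alpha$, let
\begin{equation}\label{xa}
x^\alpha(t)=x(0)+\int_0^t\gamma^\top(\theta\,dr+dw)-\frac\kappa2\int_0^t|\gamma|^2dr+G^\alpha(t).
\end{equation}
The {\em plan of the strategy} is defined by $\rho=|p-\gamma|$, $u=(p-\gamma)/\rho$ (with $u=e$ if $\rho=0$), and $c=u^\top e$. By (\ref{e}), $u^\top\theta=c\lambda$. Hence $x=x^\alpha$ for this plan.

The first lemma shows that a plan with $c=\pm1$ corresponds to a fund strategy for another Wiener process.

\begin{lemma}\label{L1}
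Let $Y$ solve (\ref{Y}) on some filtered space, with a Wiener process $(w,\w w)$. Let $\gamma$ be as above, and let $(\rho,u,s)$ be a plan with $s\in\{-1,1\}$. Set $v=su-e$ and
\[
H=I-2vv^\top/|v|^2\quad(H=I\hbox{ if }v=0),\qquad w^*=\int H\,dw,\qquad p^*=\gamma+s\rho e.
\]
Then $W^*=(w^*,\w w)$ is a Wiener process for the same filtration, $Y=\Psi(W^*)$, $p^*\in L$, $|p^*|^2=|\gamma|^2+\rho^2$, and
\begin{equation}\label{refl}
p^{*\top}(\theta\,dt+dw^*)=\gamma^\top(\theta\,dt+dw)+\rho\,(u^\top dw+s\lambda\,dt).
\end{equation}
\end{lemma}

{\it Proof.} The matrix $H$ is symmetric and orthogonal, so $W^*$ is a Wiener process by L\'evy's theorem. Since $\beta v=0$, we have $\beta H=\beta$ and $H\gamma=\gamma$. Thus $Y$ solves (\ref{Y}) with $W^*$ in place of $W$, which gives $Y=\Psi(W^*)$. The remaining claims follow from $He=su$, $e^\top\theta=\lambda$ and $e^\top\gamma=0$. $\Box$

\subsection{Some auxiliary lemmas}

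The next lemma will replace $c$ by a sign without changing any law. For $c=0$ and $M$ a multiple of a Wiener process, its construction is the median rule of Prokaj {\em et al} (2011).

\begin{lemma}\label{L2}
Let $M$ be a continuous local martingale with $M(0)=0$, and let $c\in[-1,1]$ be adapted, on an arbitrary filtered space $(\Omega,\F,\P)$. Let $\bar\P=\P\times{\rm Leb}$ on $\Omega\times[0,1]$, and add the second coordinate $\chi$ to the filtration at time zero. There is an adapted process $s\in\{-1,1\}$ on this space such that $Z=\Ex(\int(s-c)dM)$ satisfies
\[
\bar\E\,[Z(T)\,|\,\F]=1\quad\hbox{a.s.}
\]
\end{lemma}

{\it Proof.} For $z\in\R$, let
\[
g(z,c)=\min\{(1-c)z,\ (1+c)(1-z)\}.
\]
This function vanishes at $z=0$ and $z=1$. Its slope is $1-c$ to the left of $(1+c)/2$ and $-1-c$ to the right, so it is Lipschitz in $z$ with constant $2$. Let $\tau_R=T\wedge\inf\{t:\langle M\rangle_t\ge R\}$. By Picard iteration up to each $\tau_R$, the equation
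\[
d\Gamma=g(\Gamma,c)\,dM
\]
has a unique solution for every bounded initial value. The difference of two solutions equals its initial value times $\Ex(\int a\,dM)$, where $a\in[-1-c,1-c]$ is the difference quotient of $g$ along them (set $a=0$ where they coincide). Hence strict order between solutions is preserved.

Let $\Gamma$ be the solution with $\Gamma(0)=\chi$. Set $s=1$ if $\Gamma\le(1+c)/2$, and $s=-1$ otherwise.

Fix an integer $k\ge1$. Let $\Gamma_i$ be the solution starting from $i/k$, $i=0,\dots,k$. These processes do not depend on $\chi$, and $\Gamma_0\equiv0$, $\Gamma_k\equiv1$. On the event $\{(i-1)/k<\chi<i/k\}$, set $Z_k=k(\Gamma_i-\Gamma_{i-1})$. Then $Z_k=\Ex(\int a_k\,dM)$, where $a_k$ is the corresponding difference quotient. Integration over $\chi$ gives
\begin{equation}\label{tel}
\bar\E\,[Z_k(\tau_R)\,|\,\F]=\sum_{i=1}^k\bigl(\Gamma_i(\tau_R)-\Gamma_{i-1}(\tau_R)\bigr)=1.
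\end{equation}

On the same event, $\Gamma_{i-1}<\Gamma<\Gamma_i$. Therefore $a_k=s-c$ unless $\Gamma_{i-1}<(1+c)/2<\Gamma_i$. For given $(t,\omega)$, this exception occurs for at most one $i$, that is, for a set of $\chi$ of measure at most $1/k$. Also, $|a_k-(s-c)|\le2$. Hence
\[
\bar\E\int_0^{\tau_R}|a_k-(s-c)|^2d\langle M\rangle\le4R/k.
\]
It follows that $Z_k(\tau_R)\to Z(\tau_R)$ in probability. These variables are positive and have mean one by Novikov's condition, so they converge in $L^1$. By (\ref{tel}), $\bar\E[Z(\tau_R)|\F]=1$. The events $\{\tau_R=T\}$ belong to $\F$ and increase to a set of probability one. This proves the lemma. $\Box$

\subsection{Step plans}

In this subsection, we work with the filtration $\F_t$ of $W$, and the dates $t_i$ are fixed. For $\xi\in\R^n$, let
\[
u_\xi=\frac{(I-\Pi)\xi}{|(I-\Pi)\xi|},\qquad\hbox{with } u_\xi=e\hbox{ if }(I-\Pi)\xi=0.
\]
A {\em step plan} is a plan $(\rho,u_\xi,s)$, where $(\xi,s)$ is an adapted, right-continuous, piecewise constant process in $\R^n\times\{-1,1\}$ that a.s.\ has finitely many jumps on each compact subset of each $[t_{i-1},t_i)$. No regularity of $\rho$ is required.

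\begin{lemma}\label{L3}
Let $\alpha=(\rho,u_\xi,s)$ be a step plan. There are a Wiener process $W^\circ$ that generates $\F_t$, with $Y^\circ=Y$, and an ordinary fund strategy whose processes $\bar x,\bar p$ satisfy
\[
\bar x=(x^\alpha)^\circ,\qquad |\bar p|^2=(|\gamma|^2+\rho^2)^\circ.
\]
\end{lemma}

{\it Proof.} Take $H,W^*,p^*$ from Lemma \ref{L1}. Let $\F^*_t\subseteq\F_t$ be the augmented filtration of $W^*$. We first show that $\F^*_t=\F_t$. The process $Y=\Psi(W^*)$ is $\F_t^*$-adapted. With $z=(\xi,s)$, we can write $H(t)=h(t,Y,z(t))$, where $h$ is jointly measurable and is a functional of $Y$ for each value of $z$. Moreover, $dw=H\,dw^*$.

We use two standard facts on a stopping time $\tau$ of the augmented Wiener filtration. First, $\F_\tau$ is generated by $\tau$ and $W(\cdot\wedge\tau)$, up to null sets. Second, $\tau$ is predictable, so $\tau=\w\tau(W)$ a.s.\ for a stopping time $\w\tau$ of the raw canonical filtration. By Galmarino's test, $\w\tau$ takes the same value on every path that agrees with $W$ up to time $\w\tau(W)$.

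Suppose that $W(\cdot\wedge t_{i-1})$ is $\F^*_t$-adapted; this is trivial for $i=1$. Let $\tau_0=t_{i-1}$, and let $\tau_{j+1}$ be the minimum of $t_i$ and the first jump time of $z$ after $\tau_j$. Then $\tau_j\uparrow t_i$. We claim that $\tau_j$ is an $\F^*_t$-stopping time and that $W(\cdot\wedge\tau_j)$ is $\F_t^*$-adapted. This holds for $j=0$. If it holds for $j$, then $z(\tau_j)$ is $\F^*_{\tau_j}$-measurable by the first fact (we give $z(T)$ any fixed value). Thus the process
\[
\bar w(t)=w(t\wedge\tau_j)+\int_{t\wedge\tau_j}^t h(r,Y,z(\tau_j))\,dw^*(r)
\]
is $\F^*_t$-adapted. It agrees with $w$ up to $\tau_{j+1}$. By the second fact, $\tau_{j+1}=\w\tau_{j+1}(\bar w,\w w)$, which gives the claim for $j+1$. Letting $j\to\infty$ and using induction in $i$, we obtain $\F^*_t=\F_t$.

Consequently, $W=\Phi(W^*)$ for a Borel map $\Phi$, and $p^*(t)=\varphi(t,W^*)$ a.e.\ for a functional $\varphi$. By (\ref{xa}) and (\ref{refl}), $x^\alpha$ solves (\ref{x}) with $(p^*,w^*)$ in place of $(p,w)$. Set
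\[
W^\circ=\Phi(W),\qquad \bar p(t)=\varphi(t,W).
\]
The pair $(W^\circ,W)$ has the law of $(W,W^*)$. Hence $W^\circ$ and $W$ generate the same augmented filtration, and $\Psi(W^\circ)=\Psi(W)$. Further, $(W^\circ,W,\bar p,\bar x)$ has the law of $(W,W^*,p^*,x^\alpha)$. This gives the two stated identities. It also gives $\bar p\in L$, since $L$ is a functional of $Y$. $\Box$

\begin{lemma}\label{L4}
Let $\alpha=(\rho,u,c)$ be a plan, $0\le a<b\le T$, and $\delta>0$. There is an adapted, right-continuous, piecewise constant process $(\xi,s)$ on $[a,b)$, with values in $\R^n\times\{-1,1\}$ and a.s.\ finitely many jumps, such that the error
\[
J(t)=\int_a^t\rho\,(u_\xi-u)^\top dw+\int_a^t\rho\lambda(s-c)\,dr
\]
satisfies $\sup_{t\in[a,b]}|J(t)|\le\delta$ a.s.
\end{lemma}

{\it Proof.} We first make $\sup|J|$ small in probability. Choose adapted right-continuous processes $\xi_k$ and $c_k\in[-1,1]$, constant on the cells of finite non-random partitions, with $\xi_k\to u$ and $c_k\to c$ a.e. Since $(I-\Pi)u=u$ and $|u|=1$, we have $u_{\xi_k}\to u$ a.e. By dominated convergence,
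\[
\int_a^b\rho^2|u_{\xi_k}-u|^2dr+\int_a^b\rho\lambda|c_k-c|\,dr\to0\quad\hbox{a.s.}
\]
In particular, the stochastic integral in $J$ tends to zero uniformly in probability.

For fixed $k$, divide each cell into $q$ equal parts. Let $s_{k,q}=1$ on the initial fraction $(1+c_k)/2$ of each part, and $s_{k,q}=-1$ on the rest. This process is adapted. As $q\to\infty$, it converges to $c_k$ weakly$^*$ in $L^\infty(a,b)$ for each $\omega$. Since $\rho\lambda\in L^1(a,b)$, the integrals $\int_a^t\rho\lambda(s_{k,q}-c_k)dr$ tend to zero. They are equicontinuous, so the convergence is uniform in $t$.

We can therefore choose processes $(\xi^j,s^j)$, $j\ge1$, whose errors satisfy
\[
\P\bigl(\sup|J^j|\ge\delta2^{-j-1}\bigr)\le2^{-j}.
\]
Let $\tau_0=a$ and
\[
\tau_j=b\wedge\inf\{t\ge\tau_{j-1}:\ |J^j(t)-J^j(\tau_{j-1})|\ge\delta2^{-j}\}.
\]
Use $(\xi^j,s^j)$ on $[\tau_{j-1},\tau_j)$. Since $\P(\tau_j<b)\le2^{-j}$, only finitely many pieces are used a.s. The total error is at most $\sum_j\delta2^{-j}=\delta$. $\Box$

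\begin{lemma}\label{L5}
For every plan $\alpha=(\rho,u,c)$ and $\e>0$, there is a step plan $\bar\alpha=(\bar\rho,u_\xi,s)$ with $\rho\le\bar\rho\le\rho+\e$ such that $\Delta=G^{\bar\alpha}-G^\alpha$ satisfies
\[
\sup_{t\le T}|\Delta(t)|\le\e\quad\hbox{a.s.},\qquad \P\bigl(\Delta(t_1)=\dots=\Delta(t_l)=0\bigr)\ge1-\e.
\]
\end{lemma}

{\it Proof.} The idea is to cancel the error made on one interval by a small additional bet on the next one.

Cut each $[t_{i-1},t_i)$ at the points $t_i-2^{-j}(t_i-t_{i-1})$, $j\ge0$. This gives countably many intervals $A=[a,b)$. Each has an immediate successor $A^+$ in the same $[t_{i-1},t_i)$. Choose $\e_A>0$ with $\sum_A\e_A\le\e/2$. For $t\in[a,b]$, let
\[
B_A(t)=\e\int_a^tu^\top dw+\e\int_a^t\bigl(c\lambda-\kappa\rho-\kappa\e/2\bigr)dr.
\]
This is the additional gain obtained by raising $\rho$ to $\rho+\e$ from time $a$. Let
\[
\tau_A=b\wedge\inf\{t\ge a:|B_A(t)|=\e/2\}.
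\]
The first integral in $B_A$ is a Wiener process. The second is $o(\sqrt{t-a})$ as $t\downarrow a$, by the Cauchy--Schwarz inequality. By the law of the iterated logarithm, $B_A$ a.s.\ takes both signs on $[a,\tau_A]$. So there is a non-random $\delta_A\in(0,\e_A]$ such that
\begin{equation}\label{range}
\P\bigl([-\delta_A,\delta_A]\subseteq B_A([a,\tau_A])\bigr)\ge1-\e_A.
\end{equation}
All these objects depend only on $\alpha$, $\e$ and the dates.

We build $\bar\alpha$ on the intervals in chronological order. If no failure has been declared before $A$, let
\[
\vartheta_A=\tau_A\wedge\inf\{t\ge a:\ B_A(t)=-\Delta(a)\},
\]
and declare a failure in $A$ if $B_A(\vartheta_A)\ne-\Delta(a)$. After an earlier failure, let $\vartheta_A=a$. On $A$, set $\bar\rho=\rho+\e{\bf 1}_{[a,\vartheta_A)}$. Take $(\xi,s)$ from Lemma \ref{L4} for the plan $(\bar\rho,u,c)$ and the tolerance $\delta_{A^+}$. This defines a step plan, and
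\begin{equation}\label{err}
|\Delta(t)-\Delta(a)-B_A(t\wedge\vartheta_A)|\le\delta_{A^+},\qquad t\in[a,b].
\end{equation}

If there is no failure up to and including $A$, then (\ref{err}) gives $|\Delta(b)|\le\delta_{A^+}$. These tolerances tend to zero as the intervals approach $t_i$. By continuity, $\Delta(t_i)=0$ if there is no failure before $t_i$. Thus $|\Delta(a)|\le\delta_A$ whenever there is no failure before $A$. By (\ref{range}), a failure in $A$ has probability at most $\e_A$. This proves the second assertion.

Up to and including an interval $A$ of failure, (\ref{err}) bounds $|\Delta|$ on $A$ by $\delta_A+\e/2+\delta_{A^+}$. Each interval $A'$ after the failure adds at most $\delta_{(A')^+}$. No tolerance is counted twice, so $|\Delta|\le\e/2+\sum_A\delta_A\le\e$. $\Box$

\subsection{The proof of Theorem \ref{T1}}

Let $(\rho,u,c)$ be the plan of the given strategy, on its own filtered space. Apply Lemma \ref{L2} with $M=\int\lambda u^\top dw$, and set $d\P'=Z(T)d\bar\P$. Then $\P'$ is a probability measure equivalent to $\bar\P$, and its marginal on $\Omega$ is $\P$. In particular, $(x,Y)$ has its original law under $\P'$.

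Let $\ww w=w-\int\lambda(s-c)u\,dt$. By Girsanov's theorem, $(\ww w,\w w)$ is a Wiener process under $\P'$ for the enlarged filtration. Since $\beta u=0$, the process $Y$ solves (\ref{Y}) with $(\ww w,\w w)$. Apply Lemma \ref{L1} to this Wiener process and to the plan $(\rho,u,s)$. We get a Wiener process $W^*$ with $Y=\Psi(W^*)$ and an exposure $p^*\in L$ with $|p^*|=|p|$. Since $\gamma^\top u=0$,
\begin{align*}
p^{*\top}(\theta\,dt+dw^*)&=\gamma^\top(\theta\,dt+d\ww w)+\rho\,(u^\top d\ww w+s\lambda\,dt)\\
&=\gamma^\top(\theta\,dt+dw)+\rho\,(u^\top dw+c\lambda\,dt)=p^\top(\theta\,dt+dw).
\end{align*}
So $(\P',W^*,p^*)$ is a randomized fund strategy whose wealth and factor processes are the original $\ww X$ and $Y$. $\Box$

\subsection{The proofs of Theorems \ref{T2} and \ref{T4}}

\subsubsection*{Proof of Theorem \ref{T2}}
Let $\alpha$ be the plan of $\pi$, and take $\bar\alpha$ from Lemma \ref{L5}. By (\ref{xa}), $x^{\bar\alpha}-x=\Delta$. Lemma \ref{L3}, applied to $\bar\alpha$, gives $W^\circ$ and a fund strategy with
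\[
x_\e-x^\circ=\Delta^\circ,\qquad |p_\e|^2=(|\gamma|^2+\bar\rho^2)^\circ.
\]
Statements (i)--(iv) follow. For the last assertion, use Lemma \ref{L4} on $[0,T]$ instead of Lemma \ref{L5}; then $\bar\rho=\rho$. $\Box$

\subsubsection*{Proof of Theorem \ref{T4}}
For a process $z$, write $U[z]=U(z(t_1),\dots,z(t_l),Y)$.

(i) Let $\pi\in\Sigma$ and $\e\le1$. The strategy $\pi_\e$ from Theorem \ref{T2} belongs to $\Sigma_\M$. Since $p$ and $\theta$ are bounded, the variables $x(t_i)$ have all exponential moments. Hence $U[x_\e]$ and $U[x^\circ]$ are bounded in $L^2$ uniformly in $\e$. They coincide outside an event of probability at most $\e$. Therefore $|V(\pi_\e)-V(\pi)|\le{\rm const}\cdot\sqrt\e$.

(ii) Let $(\rho,u,c)$ be the plan of $\pi$, and let $\alpha^+=(\rho,u,1)$. Then
\[
x^{\alpha^+}(t)-x(t)=\int_0^t\lambda\rho(1-c)\,dr\ge0.
\]
Suppose that this integral is positive at $t=T$ with positive probability. Then $\E U[x^{\alpha^+}]>V(\pi)$. Apply Lemmas \ref{L5} and \ref{L3} to $\alpha^+$, with $\e\le\delta$. They give step plans $\bar\alpha_\e$ and ordinary strategies $\pi_\e$ with $V(\pi_\e)=\E U[x^{\bar\alpha_\e}]$. If $\pi\in\Sigma$, then $\pi_\e\in\Sigma$.

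We have $U[x^{\bar\alpha_\e}]\ge U[x-\delta]$, and $U[x^{\bar\alpha_\e}]\to U[x^{\alpha^+}]$ in probability as $\e\to0$. By Fatou's lemma, $\liminf V(\pi_\e)>V(\pi)$, which contradicts optimality. Hence $\lambda\rho(1-c)=0$ a.e. This means that $p=\gamma+\rho e$ a.e.\ on $\{\lambda>0\}$, and there $\nu_{m+1}=\rho/\lambda\ge0$. $\Box$

\subsection{The proof of Theorem \ref{T3}}

\subsubsection*{Proof of statement (i)}
Let $v$ be one of $b_1,\dots,b_m,\theta$, and let $p=v/(1+|v|)$. This is a functional of $Y$. We have $(I-\Pi)p=\rho e$, where $\rho\ge0$, and $\rho=0$ if $\lambda=0$.

Let $p'$ be the exposure of a randomized strategy with the same law of $(x,Y)$. On its space, let $p$ denote the same functional of the factors. The brackets $\langle x\rangle$ and $\langle Y,x\rangle$ are limits in probability of functions of the path of $(x,Y)$. Hence $|p'|=|p|$ and $\beta p'=\beta p$ a.e. It follows that $\Pi p'=\Pi p$, $|(I-\Pi)p'|=\rho$, and
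\[
(p-p')^\top\theta=\lambda(\rho-e^\top p')\ge0.
\]
Let $\tau=T\wedge\inf\{t:\int_0^t|\theta|^2dr\ge R\}$. This time is a function of $Y$, so $\E x(\tau)$ is the same for both strategies. By (\ref{x}), the integral $\int_0^\tau(p-p')^\top\theta\,dt$ has mean zero for every $R$. Thus $(I-\Pi)p'=\rho e$ where $\lambda>0$. Where $\lambda=0$, both sides vanish. So $p'=p$ a.e., and $(\sigma^\top)^{-1}v$ must lie in the span of the $\N_j$. $\Box$

\subsubsection*{Proof of statement (ii)}
Take zero interest, $N=0$, $\sigma=I$, and $Y=\eta=(w_1,\dots,w_m)$. Let the only non-zero component of $\theta=\ww a$ be $\theta_{m+1}=\lambda(\eta(t))$, where $\lambda>0$ and
\[
\lambda(y)^2=1+\sum_{i=1}^m i\,(1+\tanh y_i).
\]
The coefficients are bounded and Lipschitz, and $\beta\beta^\top=I$. So the assumptions of Dokuchaev (2011) hold.

{\it Step 1: optimal strategies.} For $a\ge1$, let $\delta=1-1/a$ and $k=a(a-1)/2$. Consider the utility $X^\delta/\delta$ if $a>1$, and $\ln X$ if $a=1$. Set
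\[
Z=\Ex\Bigl(-\int\theta^\top dw\Bigr),\qquad
\phi_a(t,y)=\E\exp\Bigl(k\int_0^{T-t}\lambda(y+\eta(r))^2dr\Bigr).
\]
By the Feynman--Kac formula, $\phi_a$ is smooth and $\partial_t\phi_a+\frac12\Delta_y\phi_a+k\lambda^2\phi_a=0$. Differentiation under the expectation shows that $\nabla_y\ln\phi_a$ is bounded. By It\^o's formula,
\[
X_a(t)=X_0Z(t)^{-a}\phi_a(t,\eta(t))/\phi_a(0,0)
\]
is the wealth for the bounded exposure
\[
p_a=\bigl(\nabla_y\ln\phi_a,\ a\lambda,\ 0,\dots,0\bigr),\quad\hbox{evaluated at }(t,\eta(t)).
\]

Let $d\P_a=X_0^{-1}Z(T)X_a(T)d\P$. This density is proportional to $X_a(T)^\delta$, and $w^a=w-\int(p_a-\theta)dt$ is a Wiener process under $\P_a$. For $\pi\in\Sigma$, the ratio $R=\ww X/X_a$ equals $\Ex(\int(p-p_a)^\top dw^a)$, which is a $\P_a$-martingale. The loss of expected utility relative to $X_a$ is
\[
\delta^{-1}\E[X_a(T)^\delta]\;\E_a\bigl[1+\delta(R(T)-1)-R(T)^\delta\bigr]\quad\hbox{if }a>1,
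\]
and it is $\frac12\E\int_0^T|p-p_1|^2dt$ if $a=1$. The loss is non-negative, so $p_a$ is optimal.

If the loss tends to zero along a sequence of strategies, then
\begin{equation}\label{conv}
\int_0^T|p-p_a|^2dt\to0\quad\hbox{in probability.}
\end{equation}
This is clear for $a=1$. For $a>1$, strict concavity gives $R(T)\to1$ in probability, and hence in $L^1(\P_a)$, since $\E_aR(T)=1$. By Doob's inequality, $\sup_t|R(t)-1|\to0$ in probability. Then $\langle R\rangle_T=\int_0^TR^2|p-p_a|^2dt\to0$ in probability, and (\ref{conv}) follows.

{\it Step 2: linear independence.} The function $\phi_a$ factorizes over the coordinates of $y$. Hence $\partial_{y_i}\ln\phi_a(0,0)=F(ik)$, where
\[
F(k)=k\,\frac{\E\bigl[\exp(-k\Lambda)\int_0^T(1-\tanh^2w_1(r))dr\bigr]}{\E\exp(-k\Lambda)},\qquad
\Lambda=\int_0^T(1-\tanh w_1(r))dr.
\]
The function $F$ is real analytic on $\R$, $F(0)=0$, and $F(k)>0$ for $k>0$. The variable $\Lambda$ is bounded, and its essential infimum is zero because the Wiener measure has full support. Since $1-\tanh^2\le2(1-\tanh)$,
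\[
0<\frac{F(k)}k\le2\,\frac{\E[\Lambda\exp(-k\Lambda)]}{\E\exp(-k\Lambda)}\to0\quad\hbox{as }k\to+\infty.
\]
So $F$ is not a polynomial, and infinitely many of its Taylor coefficients at zero are non-zero.

If $\sum_{i=1}^mc_iF(ik)=0$ for all $k>0$, then $\sum_ic_i\,i^j=0$ for infinitely many $j$. This forces $c_1=\dots=c_m=0$. Hence there are $k_1,\dots,k_m>0$ with $\det\{F(ik_j)\}\ne0$. Let $a_0=1$, and let $a_j>1$ solve $a_j(a_j-1)/2=k_j$. Let $U_j$ be the corresponding utilities. The vectors $p_{a_0},\dots,p_{a_m}$ are linearly independent at $(t,y)=(0,0)$. By continuity, their Gram determinant is positive on a set of positive measure $dt\times d\P$.

{\it Step 3: the uniform loss.} Suppose that no $\e_0$ exists. Then there is a sequence of families of $m$ funds, with $m+1$ strategies in each family, whose losses for $U_0,\dots,U_m$ all tend to zero. In each family, the $m+1$ exposures have zero Gram determinant a.e. By (\ref{conv}), they converge in measure to $p_{a_0},\dots,p_{a_m}$. This contradicts Step 2. $\Box$

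\subsection{The proof of Proposition \ref{P1}}

Let $\pi\in\Sigma$ and $q=\sigma^\top\pi$. Let $\Pi_0$ be the orthogonal projection onto $L_0$. Following a device of Cherny (2002), take an independent Wiener process $\ww w$ in $\R^n$ on a product space, and set
\[
w'=\int\Pi_0\,dw+\int(I-\Pi_0)\,d\ww w.
\]
Then $W'=(w',\w w)$ is a Wiener process, and $Y=\Psi(W')$ since $\beta\Pi_0=\beta$. Let $q',X'$ be the same functionals of $W'$ as $q,\ww X$ are of $W$. Since $\Pi_0\theta=\theta$,
\[
dX'=(\Pi_0q')^\top(\theta\,dt+dw)+q'^\top(I-\Pi_0)\,d\ww w.
\]
All integrands are square integrable. Integrating out $\ww w$, we see that $\bar X(t)=\E[X'(t)|\F_T]$ is the wealth of the ordinary strategy $\bar\pi$ with $\sigma^\top\bar\pi(t)=\Pi_0(t)\E[q'(t)|\F_T]$. A bound $|q'|\le K$ or $|q'|\le KX'$ is preserved by this averaging. So $\bar\pi\in\Sigma$, and its exposure lies in $L_0$.

Enumerate the intervals $(a,b)$ with rational endpoints in $D$. Let $U_k(z)$ be the maximum of $U(z)$ and of the values at $z$ of the chords of $U$ over those of the first $k$ intervals that contain $z$. Since $U$ is continuous, $U_k$ increases to the concave envelope $\w U\le+\infty$ of $U$.

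Fix $k$ and $T'<T$. Follow $\bar\pi$ until $T'$, and let $z=\bar X(T')$. If $U_k(z)=U(z)$, stop trading. Otherwise, take the first interval $(a,b)$ that attains the maximum. Hold $\sigma^\top\pi=\ell v$ until the wealth leaves $(a,b)$ or time $T$ is reached, and then stop. Here $\ell>0$ is a constant and $v$ is an adapted unit vector in $L_0$. This strategy belongs to $\Sigma$.

Let $\tau$ be the duration of this bet, and let $|\theta|\le C_1$. It\^o's formula for the squared distance of the wealth from $z$ gives
\[
\bigl(\ell^2-2C_1\ell(b-a)\bigr)\,\E[\tau|\F_{T'}]\le(b-a)^2.
\]
As $\ell\to\infty$, the conditional probability of exit therefore tends to one. The conditional mean change of the wealth is at most $C_1\ell\,\E[\tau|\F_{T'}]$ in absolute value, so it tends to zero. Hence the expected utility tends to $\E U_k(\bar X(T'))$.

By monotone convergence and Jensen's inequality, the restricted supremum is at least
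\[
\E\w U(\bar X(T'))\ge\E U(X'(T'))=\E U(\ww X(T')).
\]
It remains to let $T'\to T$ and use dominated convergence. $\Box$

\section{Conclusion}

Under (A1)--(A3), the reduction from $n$ stocks to $m+1$ funds is a property of the market and does not depend on preferences. With randomized strategies, the stocks and the funds generate the same set of joint laws of wealth and factors. With ordinary strategies, the funds reproduce a copy of any wealth process up to an arbitrarily small, almost sure, uniform error. In general, fewer funds do not suffice. It remains open whether the path law can always be reproduced exactly by an ordinary fund strategy.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, J. (2018). Classifying financial markets up to isomorphism. arXiv:1810.03546.

\item Chamberlain, G. (1988). Asset pricing in multiperiod securities markets. {\em Econometrica} {\bf 56}, 1283--1300.

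\item Cherny, A.S. (2002). On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. {\em Theory of Probability and its Applications} {\bf 46}, 406--419.

\item Dokuchaev, N. (2011). The structure of optimal portfolio strategies for continuous time markets. arXiv:1105.1488 (revised April 2014).

\item Dokuchaev, N. (2014). Mutual Fund Theorem for continuous time markets with random coefficients. {\em Theory and Decision} {\bf 76}, 179--199. Preprint: arXiv:0911.3194.

\item Dokuchaev, N., and Haussmann, U. (2001). Optimal portfolio selection and compression in an incomplete market. {\em Quantitative Finance} {\bf 1}, 336--345.

\item \'Emery, M. (2005). On certain almost Brownian filtrations. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 41}, 285--305.

\item Framstad, N.C. (2013). Ross-type dynamic portfolio separation (almost) without It\^o stochastic calculus. Memorandum 21/2013, Department of Economics, University of Oslo.

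\item Ingersoll, J. (1987). {\em Theory of Financial Decision Making}. Rowman \& Littlefield, Totowa, NJ.

\item Khanna, A., and Kulldorff, M. (1999). A generalization of the mutual fund theorem. {\em Finance and Stochastics} {\bf 3}, 167--185.

\item Merton, R.C. (1973). An intertemporal capital asset pricing model. {\em Econometrica} {\bf 41}, 867--887.

\item Prokaj, V., R\'asonyi, M., and Schachermayer, W. (2011). Hiding a constant drift. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 47}, 498--514.

\item Prokaj, V., and Schachermayer, W. (2010). Hiding a constant drift---a strong solution. {\em Illinois Journal of Mathematics} {\bf 54}, 1463--1480.

\item Revuz, D., and Yor, M. (1999). {\em Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin.

\item Schachermayer, W., S\^{\i}rbu, M., and Taflin, E. (2009). In which financial markets do mutual fund theorems hold true? {\em Finance and Stochastics} {\bf 13}, 49--77.
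\end{list}

\end{document}
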